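# Exact Conditions for Norm and Almost Everywhere Convergence of Best ϕ-Entropy Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—A ϕ-entropy with strictly convex ϕ is minimized on a finite measure space over a convex set $A$ and over convex sets $A_n$, each containing $A$ or contained in it. The solutions $x_\phi, x_n$ are assumed to exist and the minimal values to converge to that over $A$, which is finite. We determine all ϕ for which this forces $x_n\to x_\phi$ in $L_1$; superlinear growth is not needed. When the sets are totally ordered by inclusion, we determine, for each ϕ, all monotone bounds on the error in the minimal values that force $x_n\to x_\phi$ almost everywhere. The criterion involves the determinant of a string with mass distribution $\phi''$, and it is necessary already for moment constraints. For twice continuously differentiable ϕ it is the Rademacher–Menshov condition, while the bounds that work for every ϕ are exactly those of polynomial decay.**

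***Index Terms*—ϕ-entropy, moment problems, almost everywhere convergence, norm convergence, maximal inequalities, Krein strings.**

## I. Introduction

Fix a strictly convex function $\phi:(0,\infty)\to\mathbb R$, and extend it by $\phi(0)=\phi(0+)$ and $\phi(u)=+\infty$ for $u<0$. No smoothness or growth is assumed. On a finite measure space $(S,\mu)$, the ϕ-entropy
$$I_\phi(x)=\int_S\phi(x)\,d\mu,\qquad x\in L_1(S,\mu),$$
takes values in $(-\infty,\infty]$, because ϕ has an affine minorant. For subsets $A,A_n$ of $L_1(S,\mu)$ we compare the problems
$$(P_\phi)\quad \min_{x\in A}I_\phi(x),\qquad\qquad (P_n)\quad\min_{x\in A_n}I_\phi(x).$$
The main example is the moment problem, in which $a_i\in L_\infty(S,\mu)$, $b_i\in\mathbb R$ and
$$A_n=\Big\{x\ge0:\int_S a_ix\,d\mu=b_i,\ i\le n\Big\},\qquad A=\bigcap_nA_n. \tag{1}$$

*Assumption 1:* The sets $A,A_n$ are convex, and for each $n$ either $A_n\supset A$ or $A_n\subset A$. The problems have solutions $x_\phi,x_n$ of finite entropy, and
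$$\operatorname{gap}_n:=|I_\phi(x_n)-I_\phi(x_\phi)|\to0 .$$

Put $\beta=\lim_{u\to\infty}\phi(u)/u\in(-\infty,\infty]$. Teboulle and Vajda [15, Theorem 3] proved that Assumption 1 and $\beta=\infty$ imply $\|x_n-x_\phi\|_1\to0$. (Convexity of the sets is not listed in their statement, but their proof uses it.) This extended a theorem of Borwein and Lewis [2] on the Boltzmann–Shannon entropy. The theory of strong rotundity [3], [4], related to Visintin's theorem [16], also gives existence and convergence of values. It requires weakly compact level sets, which on a nonatomic space again means $\beta=\infty$. Without growth conditions, convergence in measure of minimizing sequences is known from Csiszár [6] and Csiszár and Matúš [7]. Pointwise results are available for special constraints: uniform convergence for classical moments of smooth positive densities [2], and almost everywhere (a.e.) convergence for partitions, where $x_n$ is a martingale (see [9]). For orthogonal series there is the Rademacher–Menshov theorem [11], [12], [14], refined in [1], [13].

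Here we find the exact hypotheses for both modes of convergence. Let $\nu=\phi''$ be the second derivative of ϕ as a measure on $(0,\infty)$, and let
$$\Delta(u,v)=\frac{\phi(u)+\phi(v)}2-\phi\Big(\frac{u+v}2\Big).$$

For norm convergence, Theorem 2 shows that Assumption 1 always implies $\|x_n-x_\phi\|_1\to0$ if and only if either $\beta>0$, or $\beta<0$ and
$$\sup_{0<u<v\le1}\frac{\phi(u)}{1+|\phi(v)|+\Delta(u,v)}<\infty. \tag{2}$$
When $\phi(0)<\infty$, this just says $\beta\ne0$.

Our principal result concerns a.e. convergence. Throughout, $J=[a,b]$ is an interval with $0<a<b<\infty$ and length $|J|$. For $r\ge0$ define
$$T_J(r)=1+\frac1{|J|}\sum_{j\ge1}r^j\int_{a<t_1<\dots<t_j<b}(t_1-a)(t_2-t_1)\cdots(b-t_j)\,\nu(dt_1)\cdots\nu(dt_j). \tag{3}$$
This is the characteristic determinant of a string with fixed ends $a,b$ and mass distribution $\nu$ [10]. Let $\delta_n$ be a positive nonincreasing sequence tending to zero, and write $\delta(t)=\delta_{\lceil t\rceil}$ for $t\ge1$. Suppose that Assumption 1 holds and that the sets are totally ordered by inclusion, as in (1). Theorem 3 shows that the bound $\operatorname{gap}_n=O(\delta_n)$ always implies $x_n\to x_\phi$ a.e. if and only if
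$$\sum_{k\ge1}\delta\big(T_J(k)\big)<\infty\qquad\text{for every }J. \tag{4}$$
If (4) fails, convergence fails for a suitable moment problem (1). Particular moment systems, such as partitions, can of course do better. We know of no earlier a.e. criterion of this kind for general ϕ.

Section II evaluates (4) and gives examples. Section III proves a maximal inequality, Section IV treats norm convergence, and Section V treats a.e. convergence. The proofs use only standard measure theory and convex analysis. The letter $C$ denotes constants that may change from line to line.

## II. String Determinants and Examples

Part c) of the first lemma is a weak form of Krein's asymptotic formula for strings [10]. We include a direct proof.

*Lemma 1:*

a) $T_J$ is finite and nondecreasing, $T_J\ge1$, and $T_J(r)/r^j\to\infty$ as $r\to\infty$ for every $j$.

b) If $a<c<b$, then $T_{[a,b]}\ge T_{[a,c]}T_{[c,b]}$.

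c) As $r\to\infty$, $\log T_J(r)=O(\sqrt r)$. If $\nu$ is singular on $J$ with respect to Lebesgue measure, then $\log T_J(r)=o(\sqrt r)$. Otherwise $\liminf r^{-1/2}\log T_J(r)>0$.

d) For each $\theta>0$, replacing $T_J(k)$ by $T_J(k)^\theta$ in (4) gives an equivalent condition.

*Proof:* By strict convexity $\nu$ charges every open interval, so all coefficients in (3) are positive. This proves a), apart from finiteness, which follows from (5) below.

For b), keep in (3) only the tuples that avoid $c$, and put $t_0=a$, $t_{j+1}=b$. The factor with $t_i<c<t_{i+1}$ satisfies
$$t_{i+1}-t_i\ge(c-t_i)(t_{i+1}-c)\Big(\frac1{c-a}+\frac1{b-c}\Big).$$
After this substitution the series factors into $T_{[a,c]}T_{[c,b]}$.

For c), partition $(a,b)$ into finitely many intervals $J_i$. If a tuple has $l+1$ points in $J_i$, the $l$ differences between them have product at most $|J_i|^l/l!$. Such ordered points have measure at most $\nu(J_i)^{l+1}/(l+1)!$. Bound every other difference by $|J|$, and use $\sum_l y^l/(l!)^2\le e^{2\sqrt y}$. This gives
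$$T_J(r)\le\prod_i\big(1+r|J|\nu(J_i)\big)\exp\Big(2\sqrt{r|J_i|\nu(J_i)}\Big), \tag{5}$$
and hence the first assertion. If $\nu$ is singular on $J$, then for each $\varepsilon>0$ some finite union of intervals has length below $\varepsilon$ and carries all but $\varepsilon$ of $\nu((a,b))$. By the Cauchy–Schwarz inequality, $\sum_i\sqrt{|J_i|\nu(J_i)}$ can therefore be made arbitrarily small, which proves the second assertion.

If $\nu$ is not singular, it dominates $\kappa$ times Lebesgue measure on a set $F\subset J$ of measure $\ell$, for some $\kappa,\ell>0$. The map $t\mapsto|F\cap[a,t]|$ is nondecreasing and 1-Lipschitz, and it sends Lebesgue measure on $F$ to Lebesgue measure on $[0,\ell]$. Thus
$$|J|T_J(r)\ge\sum_{j\ge0}\frac{(r\kappa)^j\ell^{2j+1}}{(2j+1)!}=\frac{\sinh(\ell\sqrt{r\kappa})}{\sqrt{r\kappa}},$$
which proves the last assertion.

For d), let $\theta,\theta'>0$ and cut $J$ into $K\ge\theta/\theta'$ intervals $J_i$. By b), $T_J^{\theta'}\ge\min_iT_{J_i}^\theta$, so $\delta(T_J^{\theta'})\le\sum_i\delta(T_{J_i}^\theta)$. Thus the condition with exponent $\theta$ implies the condition with exponent $\theta'$. □

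*Proposition 1:*

a) Condition (4) implies the Rademacher–Menshov condition
$$\sum_n(\delta_n-\delta_{n+1})\log^2n<\infty,\qquad\text{equivalently}\qquad\sum_n\frac{\delta_n\log n}{n}<\infty. \tag{6}$$
For a given ϕ, conditions (4) and (6) are equivalent for all $(\delta_n)$ if and only if there is no interval $J$ on which $\nu$ is singular.

b) A given sequence $(\delta_n)$ satisfies (4) for every strictly convex ϕ if and only if $\delta_n=O(n^{-\theta})$ for some $\theta>0$.

*Proof:* With $W_J(n)=\#\{k\ge1:T_J(k)\le n\}$, the series in (4) equals $\sum_n(\delta_n-\delta_{n+1})W_J(n)$. By Lemma 1c), the ratio $W_J(n)/\log^2n$ has a positive lower limit. It tends to infinity if $\nu$ is singular on $J$, and it is bounded otherwise. In the singular case we can choose the differences $\delta_n-\delta_{n+1}$ so that (6) holds and (4) fails. This proves a).

In b), sufficiency follows from Lemma 1a). For necessity, suppose that $(\delta_n)$ has no polynomial bound. Let $\nu$ be Lebesgue measure outside $J=[1,2]$. Inside $J$, let it consist of masses $m_i\in(0,2^{-i}]$ at distinct points forming a dense sequence in $(1,2)$. We choose the masses inductively.

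The determinant $P_i$ of the first $i$ masses is a polynomial of degree $i$. If $k\,\delta(2P_i(k))$ were bounded in $k$, we would have $\delta_n=O(n^{-1/i})$. So there is $k_i$ with $k_i\delta(2P_i(k_i))\ge i$. Choose $m_{i+1}$ so small that $P_{i+1}(k_l)<2P_l(k_l)$ for all $l\le i$. Monotone convergence gives $T_J(k_l)\le2P_l(k_l)$. The series in (4) is then at least $k_l\delta(T_J(k_l))\ge l$ for every $l$. □

*Example 1:* For $\phi(u)=u^2/2$ we have $T_J(r)=\sinh(|J|\sqrt r)/(|J|\sqrt r)$. For every strictly convex $\phi\in C^2(0,\infty)$, condition (4) is (6). This covers $u\log u$, for which $\beta=\infty$, and Burg's $-\log u$, for which $\beta=0$. It also covers $u-\log u$ and $u-u^\theta$ with $0<\theta<1$. These two have $\beta=1$, so they are excluded from [15, Theorem 3] but included in Theorem 2a) below.

*Example 2:* If $\beta<0$, then ϕ is decreasing, and $\phi(u)\le2\Delta(u,v)+2\phi(v/2)-\phi(v)$. Hence (2) holds whenever $\phi(v/2)\le C(1+|\phi(v)|)$ on $(0,1]$. It can fail, however. Interpolate the points $(2^{-n},n!)$, $n\ge1$, linearly, continue by a constant for $u\ge1/2$, and add $e^{-u}-u$. Then $\beta=-1$, and the ratio in (2) is unbounded along $u=2^{-n-1}$, $v=2^{-n}$.

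## III. A Maximal Inequality for Best ϕ-Entropy Estimates

For $u,v\in\operatorname{dom}\phi$, let $(u,v)^*$ be the open interval with these endpoints. The Bregman distance and the Jensen difference are given by
$$D(u,v)=\int_{(u,v)^*}|u-t|\,\nu(dt),\qquad 2\Delta(u,v)=\int_{(u,v)^*}\min\{|u-t|,|v-t|\}\,\nu(dt). \tag{7}$$
Thus $2\Delta(u,v)\le\min\{D(u,v),D(v,u)\}$. Also, $\Delta(u,v)$ is positive for $u\ne v$ and grows with the interval $(u,v)^*$. In particular,
$$\Delta(u_n,v)\to0\quad\Longrightarrow\quad u_n\to v. \tag{8}$$

The next lemma is Csiszár's Pythagorean inequality [5], [6]; see also [7].

*Lemma 2:* If $x$ minimizes $I_\phi$ over a convex set containing $x'$, and $I_\phi(x')<\infty$, then
$$\int_SD(x',x)\,d\mu\le I_\phi(x')-I_\phi(x).$$

*Proof:* The nonnegative functions $\theta^{-1}[(1-\theta)\phi(x)+\theta\phi(x')-\phi((1-\theta)x+\theta x')]$ increase to $D(x',x)$ as $\theta\downarrow0$. By minimality, their integrals are at most $I_\phi(x')-I_\phi(x)$. □

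Under Assumption 1 it follows that
$$\int_S\Delta(x_n,x_\phi)\,d\mu\le\tfrac12\operatorname{gap}_n, \tag{9}$$
which is the basic inequality of [15].

For power functions, Bregman identities have been combined with the dyadic Rademacher–Menshov argument in [17], through a change of variables that reduces matters to squares. For general ϕ we instead bound a weighted sum of all increments, in the spirit of Garsia, Rodemich and Rumsey [8]. The string determinant enters through the following deterministic estimate.

*Lemma 3:* Let $u_0,\dots,u_N\in\operatorname{dom}\phi$, put $u_n=u_0$ for $n<0$, and let
$$\mathcal E=\sum_{m=1}^N\sum_{j\ge1}\frac{D(u_m,u_{m-j})}{j(j+1)}.$$
Suppose that $u_0\le a$ and $\max_mu_m\ge b$, or that $u_0\ge b$ and $\min_mu_m\le a$. Then $T_J(r)\le Ne^{r\mathcal E}$ for all $r>0$.

*Proof:* Formulas (3) and (7) are invariant under reflection of the line together with $\nu$, so we treat only the first case. For $a\le t\le b$ put
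$$\rho(t)=\#\{1\le m\le N:u_m\ge t\},\qquad G(t)=\int_t^b\rho(s)\,ds .$$
Then $\rho$ is nonincreasing, $1\le\rho\le N$, and $G(t)\le\sum_{m=1}^N(u_m-t)_+$. By (7),
$$D(u_m,u_n)\ge\int_{(a,b)}(u_m-t)_+\mathbf 1\{u_n<t\}\,\nu(dt).$$
If $a<t<b$ and $u_m>t$, at most $\rho(t)-1$ values of $j\ge1$ satisfy $u_{m-j}\ge t$. The other values of $j$ have total weight at least $\sum_{j\ge\rho(t)}1/(j(j+1))=1/\rho(t)$. Therefore
$$\mathcal E\ge\int_{(a,b)}\frac{G}{\rho}\,d\nu .$$

Now let $a=t_0<t_1<\dots<t_{j+1}=b$. Monotonicity of $\rho$ gives $t_{i+1}-t_i\le G(t_i)/\rho(t_{i+1})$, so
$$\prod_{i=0}^j(t_{i+1}-t_i)\le\frac{G(a)}{\rho(b)}\prod_{i=1}^j\frac{G(t_i)}{\rho(t_i)}\le N|J|\prod_{i=1}^j\frac{G(t_i)}{\rho(t_i)}.$$
The $j$th integral in (3) is thus at most $N|J|\mathcal E^j/j!$. Summing over $j$ proves the lemma. □

*Theorem 1:* Let $z_0,\dots,z_N$, $N\ge1$, have finite entropy and minimize $I_\phi$ over convex sets $B_0\supset\dots\supset B_N$, respectively. If $T_J(r)>N$, then each of the sets $\{z_0\le a,\ \max_m z_m\ge b\}$ and $\{z_0\ge b,\ \min_m z_m\le a\}$ has measure at most
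$$\frac{r(1+\log N)}{\log(T_J(r)/N)}\,\big(I_\phi(z_N)-I_\phi(z_0)\big).$$

*Proof:* Form $\mathcal E(s)$ from $u_m=z_m(s)$. Put $v_m=I_\phi(z_m)$, with $v_m=v_0$ for $m<0$. The sequence $v_m$ is nondecreasing, so
$$\sum_{m=1}^N(v_m-v_{m-j})\le\min(j,N)(v_N-v_0).$$
By Lemma 2,
$$\int_S\mathcal E\,d\mu\le(v_N-v_0)\sum_{j\ge1}\frac{\min(j,N)}{j(j+1)}=(v_N-v_0)\sum_{i=1}^N\frac1i .$$
By Lemma 3, $\mathcal E\ge r^{-1}\log(T_J(r)/N)$ on both sets. Markov's inequality completes the proof. □

## IV. Convergence in Norm

*Theorem 2:*

a) Suppose that $\beta>0$, or that $\beta<0$ and (2) holds. Then Assumption 1 implies
$$\|x_n-x_\phi\|_1\to0\qquad\text{and}\qquad\|\phi(x_n)-\phi(x_\phi)\|_1\to0.$$

b) For every other strictly convex ϕ there are compact convex sets $A_n\supset A$ in $L_1[0,2]$ that satisfy Assumption 1 and have $\inf_n\|x_n-x_\phi\|_1>0$.

*Proof:* a) It suffices to find, in each subsequence, a further subsequence along which the conclusions hold. By (8) and (9) we may thus assume that $x_n\to x_\phi$ a.e. Then also $\phi(x_n)\to\phi(x_\phi)$ a.e.

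If $\beta>0$, then ϕ is bounded below, so the negative parts $\phi^-(x_n)$ are uniformly bounded. If $\beta<0$, then ϕ is decreasing, and we claim that
$$\phi^+(u)\le C\big(1+|\phi(v)|+\Delta(u,v)\big),\qquad u,v\in\operatorname{dom}\phi .$$
This is clear if $\phi(0)<\infty$ or $u\ge\min(v,1)$. Otherwise apply (2) to $u$ and $\min(v,1)$, and use the monotonicity of $\Delta$. By the claim and (9), the positive parts $\phi^+(x_n)$ are uniformly integrable.

In either case, one of the sequences $\phi^\pm(x_n)$ converges in $L_1$ by Vitali's theorem. Since $I_\phi(x_n)\to I_\phi(x_\phi)$, the integrals of the other converge to the integral of its a.e. limit. It too converges in $L_1$, by Scheffé's lemma. Finally, $\beta\ne0$ gives $u\le C(1+|\phi(u)|)$ for $u\ge0$. Hence $(x_n)$ is uniformly integrable and converges in $L_1$.

b) Here $\beta\le0$, so ϕ is strictly decreasing. We take $A=\{x_\phi\}$, and let $A_n$ be the segment joining $x_\phi$ to a function $\tilde x_n$.

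If $\beta=0$, let $x_\phi=1$ and $\tilde x_n=1+n\mathbf 1_{[0,1/n]}$. Then $x_n=\tilde x_n$ and $\|x_n-x_\phi\|_1=1$, while $\operatorname{gap}_n=(\phi(1)-\phi(n+1))/n\to0$.

If $\beta<0$ and (2) fails, choose $0<u_n<v_n\le1$ with
$$\phi(u_n)\ge2^n\big(1+|\phi(v_n)|+\Delta(u_n,v_n)\big).$$
Take disjoint intervals $E_n\subset[0,1]$ of lengths $1/\phi(u_n)$. Let $x_\phi=v_n$ on $E_n$ and $x_\phi=1$ off these intervals; this function has finite entropy. For $\lambda\in[1,2]$ and large $n$, obtain $\tilde x_n$ from $x_\phi$ by changing its value to $u_n$ on $E_n$, and to $1+n$ on a subinterval of $(1,2]$ of length $\lambda/(n|\beta|)$. Put
$$F_n(\theta)=I_\phi((1-\theta)x_\phi+\theta\tilde x_n)-I_\phi(x_\phi),\qquad0\le\theta\le1.$$

On $[u_n,v_n]$, ϕ differs from its chord by at most $2\Delta(u_n,v_n)$. So $E_n$ contributes $\theta+O(2^{-n})$ to $F_n(\theta)$. By the definition of $\beta$, the second interval contributes $-\lambda\theta+o(1)$. Both estimates are uniform in $\theta$ and $\lambda$. Thus $|F_n(\theta)-(1-\lambda)\theta|\le\varepsilon_n$ for some positive $\varepsilon_n\to0$ independent of $\lambda$.

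Take $\lambda=1+5\varepsilon_n$. Then $F_n(1)\le-4\varepsilon_n$, whereas $F_n\ge-\frac72\varepsilon_n$ on $[0,\frac12]$ and $F_n\ge-6\varepsilon_n$ on $[0,1]$. The minimum of $F_n$ is therefore attained at some $\theta>\frac12$. Consequently $\operatorname{gap}_n\le6\varepsilon_n$ and $\|x_n-x_\phi\|_1\ge1/(2|\beta|)$. Discarding finitely many $n$ finishes the proof. □

## V. Convergence Almost Everywhere

Three lemmas prepare the proof that (4) is necessary. The first turns a sequence with nearly orthogonal increments into the solutions of a moment problem. We write $\partial\phi(u)=[\phi'_-(u),\phi'_+(u)]$.

*Lemma 4:* Let $y_n,\eta_n$, $n\ge1$, be measurable functions on a finite measure space $(S_0,\mu)$, with $y_n\in J$, $\eta_n\in\partial\phi(y_n)$ and $y_n\to y$ in $L_1$. Put $\eta_0=0$ and
$$c_{nm}=\int(\eta_n-\eta_{n-1})(y_m-y_{m-1})\,d\mu\quad(1\le n<m),\qquad\gamma_k=\sum_{m>k}\sum_{n<m}|c_{nm}|.$$
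Suppose that $\gamma_1<\infty$. After a set of finite measure is adjoined to $S_0$, the functions $y_n,y$ extend to the solutions $x_n,x_\phi$ of a moment problem (1), with
$$\operatorname{gap}_n\le C(\gamma_n+\|y_n-y\|_1).$$

*Proof:* We extend $(y_k,\eta_k)$ to $(x_k,\xi_k)$ so that all the numbers $c_{nm}$, computed on the enlarged space, vanish. On the added intervals we use Lebesgue measure and put $\xi_k=\phi'_+(x_k)$, $\xi_0=0$.

For $2\le n<m$, adjoin an interval of length $|c_{nm}|/(\phi'_+(2)-\phi'_+(1))$. On it, let $x_k$ equal $1$ for $k<n$, equal $2$ for $n\le k<m$, and equal $2-\operatorname{sgn}c_{nm}$ for $k\ge m$. This cancels $c_{nm}$ and otherwise changes only $c_{1n}$ and $c_{1m}$, each by at most $C|c_{nm}|$.

After all these additions, only entries $c'_{1m}$ remain, and $\sum_{m>k}|c'_{1m}|\le C\gamma_k$. Choose $c\ge2$ with $\phi'_+(c)\ne0$. For each $m\ge2$, adjoin an interval of length $|c'_{1m}/\phi'_+(c)|$. On it, let $x_k=c$ for $k<m$ and $x_k=c-\operatorname{sgn}(c'_{1m}\phi'_+(c))$ for $k\ge m$. This cancels $c'_{1m}$ and changes nothing else.

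The added set has measure at most $C\gamma_1$. On it, $x_k$ has a pointwise limit $x_\phi$, and $x_k\ne x_\phi$ only on a subset of measure at most $C\gamma_k$. Put $x_\phi=y$ on $S_0$. All these functions take values in a fixed compact subinterval of $(0,\infty)$, so
$$|I_\phi(x_n)-I_\phi(x_\phi)|\le C\|x_n-x_\phi\|_1\le C(\gamma_n+\|y_n-y\|_1)\to0.$$

By construction, $\int\xi_i(x_m-x_{m-1})\,d\mu=0$ for $i<m$. Summing over $m>n$ gives $\int\xi_i(x_\phi-x_n)\,d\mu=0$ for $i\le n$. Define (1) by $a_i=\xi_i$ and $b_i=\int\xi_ix_\phi\,d\mu$. Then $x_n\in A_n$, and every $x\in A_n$ satisfies
$$I_\phi(x)\ge I_\phi(x_n)+\int\xi_n(x-x_n)\,d\mu=I_\phi(x_n).$$
So $x_n$ solves $(P_n)$. Letting $n\to\infty$ shows that $x_\phi\in A$ solves $(P_\phi)$. □

The next lemma constructs a bump adapted to ϕ. It replaces the logarithmic peak behind Menshov's examples [11], [12]. In Lemmas 5 and 6, $a'<b'$ are the points that trisect $J$, and
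$$\alpha=\phi'_+(a'),\qquad r\ge1,\qquad T=T_J(r),\qquad\varepsilon=(3T)^{-4},\qquad L=\log(1/\varepsilon)>1.$$
Constants may depend on ϕ and $J$, but not on $r$.

*Lemma 5:* There are functions $f,g$ on $\mathbb R$, even and nonincreasing in $|s|$, with $g\in\partial\phi(f)$, such that $(f,g)=(a',\alpha)$ for $|s|\ge1$ and $f=b'$ for $|s|\le\varepsilon$. Moreover,
$$\Psi(\tau):=\int_{\mathbb R}g(s)\big(f(s)-f(s+\tau)\big)\,ds\ge0,\qquad\int_0^\infty\frac{\Psi(\tau)}{\tau^2}\,d\tau\le\frac{CL}r. \tag{10}$$

*Proof:* Put $w(u)=(u-a)T_{[a,u]}(r)$ for $a<u\le b$. By (3),
$$w(u)=u-a+r\int_{(a,u)}(u-t)w(t)\,\nu(dt).$$
So $w$ is increasing and convex, $w''=rw\,\nu$ as measures, and $w(b)=|J|T$. On $[a',b']$ we have $|J|/3\le w\le|J|T$, and convexity gives $1\le w'_\pm\le3T$. Hence the numbers $\omega_0=w(a')w'_+(a')$ and $\omega_1=w(b')w'_-(b')$ satisfy $1<\omega_1/\omega_0\le9T^2=\varepsilon^{-1/2}$.

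Since $w^2/2$ is strictly convex, each $\omega\in[\omega_0,\omega_1]$ has a unique representation $\omega=w(u)q$ with $u\in[a',b']$ and $q\in[w'_-(u),w'_+(u)]$. Define
$$\xi=\phi'_-(u)+\frac{q-w'_-(u)}{rw(u)}.$$
The jump of $w'$ at $u$ is $rw(u)\nu(\{u\})$, so $\xi\in\partial\phi(u)$. Both $u$ and $\xi$ are nondecreasing functions of $\omega$, and $(u,\xi)=(a',\alpha)$ at $\omega_0$.

Let $\bar u,\bar q,\bar\xi$ correspond to $\bar\omega\ge\omega$. Convexity and the equation $w''=rw\,\nu$ give
$$w(\bar u)-w(u)\ge q(\bar u-u),\qquad\bar q-q\ge rw(u)(\bar\xi-\xi).$$
Multiply these and use $(X-1)(Y-1)\le(\sqrt{XY}-1)^2$ for $X,Y\ge1$. We obtain
$$r(\bar u-u)(\bar\xi-\xi)\le\Big(\frac{w(\bar u)}{w(u)}-1\Big)\Big(\frac{\bar q}q-1\Big)\le\Big(\sqrt{\bar\omega/\omega}-1\Big)^2. \tag{11}$$

Let $(f(s),g(s))$ be the pair $(u,\xi)$ belonging to the point of $[\omega_0,\omega_1]$ nearest to $\omega_0|s|^{-1/2}$, taking $\omega_1$ when $s=0$. It remains to check (10). Put
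$$Q(s,s')=(f(s)-f(s'))(g(s)-g(s'))\ge0.$$
Since $\int[\phi(f(s+\tau))-\phi(f(s))]\,ds=0$, the subgradient inequalities give
$$0\le\Psi(\tau)\le\int Q(s,s+\tau)\,ds.$$
For $s>0$ and $t>1$, (11) yields $Q(s,ts)\le(t^{1/4}-1)^2/r$. Also, $Q(s,ts)=0$ unless $\varepsilon/t<s<1$. Using evenness and $|s-s'|\ge\big||s|-|s'|\big|$, we conclude that
$$\int_0^\infty\frac{\Psi(\tau)}{\tau^2}\,d\tau\le4\iint_{0<s<s'}\frac{Q(s,s')}{(s'-s)^2}\,ds\,ds'\le\frac4r\int_1^\infty\frac{(t^{1/4}-1)^2}{(t-1)^2}\log\frac t\varepsilon\,dt\le\frac{CL}r.\qquad\square$$

We now move the bump at constant speed. Choosing its width at random makes the increments nearly orthogonal.

*Lemma 6:* For each $p\in[0,1]$ there are an integer $N\le r(3T)^8+3$ and random pairs $(y_n,\eta_n)$, $0\le n\le N$, with the following properties. We have $y_n\in[a',b']$ and $\eta_n\in\partial\phi(y_n)$, and the pairs with $n=0$ and $n=N$ equal $(a',\alpha)$. Furthermore, $\mathsf P(\max_ny_n=b')\ge p/3$. With $d_n=y_n-y_{n-1}$ and $e_n=\eta_n-\eta_{n-1}$,
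$$\max_n\mathsf E|y_n-a'|+\sum_n\big(|\mathsf Ed_n|+|\mathsf Ee_n|\big)+\sum_{n<m}|\mathsf E\,e_nd_m|\le\frac{Cp}r, \tag{12}$$
where $C$ does not depend on $p$ or $r$.

*Proof:* It suffices to treat $p=1$. For general $p$, use that construction with probability $p$ and the constant sequence $(a',\alpha)$ otherwise.

By rescaling a fixed smooth density, choose a smooth probability density $\chi$ supported in $[\log(\varepsilon/r),\log(1/r)]$ with $\int|\chi'+\chi''|\le C/L$. Let $\log\lambda$ have density $\chi$, and let $U$ be independent of $\lambda$ and uniform on $[-1,2]$. For $0\le t\le1$ put
$$Y_t=f\big((t-U)/\lambda\big),\qquad H_t=g\big((t-U)/\lambda\big).$$
Let $M=\lceil r/\varepsilon^2\rceil$ and $N=M+2$. For $1\le n\le M+1$, define $(y_n,\eta_n)=(Y_t,H_t)$ with $t=(n-1)/M$. If $U\in[0,1]$, some such $t$ lies within $1/M\le\varepsilon\lambda$ of $U$, and then $y_n=b'$. This event has probability $1/3$.

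Since $\lambda\le1/r\le1$, the means of $Y_t$ and $H_t$ do not depend on $t$. Also, $(Y_t,H_t)\ne(a',\alpha)$ with probability at most $1/r$. This bounds the first two terms of (12). The sequences $y_n$ and $\eta_n$ are bounded and unimodal, so $\sum_n(|d_n|+|e_n|)\le C$ pointwise. Both $e_1$ and $d_N$ vanish outside events of probability at most $1/r$. Hence the terms of the last sum in (12) with $n=1$ or $m=N$ total at most $C/r$.

For the other terms, integration in $U$ gives
$$\mathsf E\,H_t(Y_t-Y_{t'})=\tfrac13\Gamma(t'-t),\qquad0\le t\le t'\le1,$$
where
$$\Gamma(\tau)=\mathsf E\,\lambda\Psi(\tau/\lambda)=\int_0^\infty\frac{\Psi(\sigma)}{\sigma^2}\,\kappa_\sigma(\tau)\,d\sigma,\qquad\kappa_\sigma(\tau)=\tau\chi\big(\log(\tau/\sigma)\big),\quad\kappa_\sigma(0)=0.$$
Therefore, for $2\le n<m\le M+1$ and $j=m-n$,
$$3\,\mathsf E\,e_nd_m=\Gamma\Big(\frac{j+1}M\Big)-2\Gamma\Big(\frac jM\Big)+\Gamma\Big(\frac{j-1}M\Big). \tag{13}$$

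Each $\kappa_\sigma$ is smooth on $[0,\infty)$, and $\int_0^\infty|\kappa_\sigma''|=\int|\chi'+\chi''|\le C/L$. The absolute values of its second differences with step $1/M$ thus sum to at most $C/(LM)$. By (10), the absolute values of the right side of (13) sum over $j\ge1$ to at most $C/(rM)$. Each $j$ arises from at most $M$ pairs $(n,m)$, and (12) follows. □

*Theorem 3:* Let ϕ be strictly convex, and let $\delta_n>0$ be nonincreasing and tend to zero. Consider the problems, on all finite measure spaces, that satisfy Assumption 1 and $\operatorname{gap}_n=O(\delta_n)$.

a) We have $x_n\to x_\phi$ a.e. for all these problems if and only if $\sum_n\delta_n<\infty$.

b) We have $x_n\to x_\phi$ a.e. for all these problems in which the sets $A_n$ are totally ordered by inclusion if and only if (4) holds. If (4) fails, there is a moment problem (1) among them for which $x_n$ diverges on a set of positive measure. Its solutions take values in a fixed compact subinterval of $(0,\infty)$.

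*Proof:* a) If $\sum\delta_n<\infty$, then (9) gives $\sum_n\Delta(x_n,x_\phi)<\infty$ a.e., and (8) applies.

If $\sum\delta_n=\infty$, choose intervals $K_n\subset S=[0,1]$ of lengths $\min(\delta_n,1)$ that cover every point infinitely often. Choose $c,c'>0$ such that ϕ is monotone between them and $\phi(c')<\phi(c)$. Let $x_\phi=c$ and $x_n=c+(c'-c)\mathbf 1_{K_n}$. Let $A=\{x_\phi\}$, and let $A_n$ be the segment joining $x_\phi$ to $x_n$. Then $x_n$ solves $(P_n)$ and $\operatorname{gap}_n=O(\delta_n)$, but $x_n(s)\to x_\phi(s)$ at no point.

b) *Sufficiency.* Fix $J=[a,b]$, let $J_1,J_2$ be its two halves, and put
$$M_j=\min_{i=1,2}T_{J_i}(2^j)^{1/2}.$$
Then $M_j\uparrow\infty$. Lemma 1d) and Cauchy condensation give $\sum_j2^j\delta(M_j)<\infty$.

Take $A$ and the sets $A_n$ with $M_j\le n<M_{j+1}$, ignoring those $j$ for which there is no such $n$. Arrange these sets in decreasing order and call their solutions $z_0,\dots,z_N$. Then $N<M_{j+1}$ and $I_\phi(z_N)-I_\phi(z_0)\le C\delta(M_j)$. Let
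$$E_j=\{\min_mz_m\le a,\ \max_mz_m\ge b\}.$$
Comparing $z_0$ with the midpoint of $J$ shows that $E_j$ is covered by the sets of Theorem 1 for $J_1$ and $J_2$. With $r=2^{j+1}$ we have $T_{J_i}(r)/N\ge M_{j+1}$. Hence, for large $j$,
$$\mu(E_j)\le C2^j\delta(M_j).$$

By the Borel–Cantelli lemma, for almost every $s$ there are only finitely many $n$ for which $J$ lies between $x_n(s)$ and $x_\phi(s)$. Applying this to all $J$ with rational endpoints gives $x_n\to x_\phi$ a.e.

*Necessity.* Suppose that (4) fails. By Lemma 1d) and condensation, there is an interval $J$ such that
$$\sigma_j=\delta\big(T_J(2^j)^{10}\big)\quad\text{satisfies}\quad\sigma_j\downarrow0,\qquad\sum_j2^j\sigma_j=\infty .$$
Put $p_j=\min\{1,2^j(\sigma_j-\sigma_{j+1})\}$. Since $\sum_j2^j\sigma_j\le2\sum_j2^j(\sigma_j-\sigma_{j+1})$, we have
$$\sum_jp_j=\infty,\qquad\sum_{i\ge j}2^{-i}p_i\le\sigma_j. \tag{14}$$

On a product probability space $S_0$, take independent blocks from Lemma 6 with $r=2^j$ and $p=p_j$, for $j\ge j_0$. Form one sequence $(y_n,\eta_n)$, $n\ge1$, by starting with $(a',\alpha)$ and then listing the terms $1,\dots,N$ of each block in turn. If $j_0$ is large, Lemma 1a) shows that every index in block $j$ is at most
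$$1+j\big(2^j(3T_J(2^j))^8+3\big)\le T_J(2^j)^{10}. \tag{15}$$

Every block starts and ends at $(a',\alpha)$, so each increment depends on a single block. Suppose that $m$ belongs to block $j$, and that $n$ belongs to an earlier block or equals $1$. In the notation of Lemma 4, independence gives
$$c_{nm}=\mathsf E(\eta_n-\eta_{n-1})\,\mathsf E(y_m-y_{m-1}).$$
By (12) and (14), $\sum_n|\mathsf E(\eta_n-\eta_{n-1})|$ is finite. Using (12) again, both for these terms and for the terms within block $j$, we obtain
$$\sum_{m\in\text{block }j}\ \sum_{n<m}|c_{nm}|\le C2^{-j}p_j .$$
For $k$ in block $j$, relations (12), (14) and (15) now yield
$$\gamma_k+\|y_k-a'\|_1\le C\sigma_j\le C\delta_k .$$

Lemma 4 provides a moment problem with $\operatorname{gap}_n=O(\delta_n)$ whose solutions are $x_n=y_n$ and $x_\phi=a'$ on $S_0$. The blocks are independent and $\sum p_j=\infty$. By the second Borel–Cantelli lemma, almost everywhere on $S_0$ we have $x_n=b'$ infinitely often. Since $x_n=a'$ at the end of every block, $x_n$ diverges a.e. on $S_0$. □

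*Example 3:* Let $S$ be the $d$-dimensional torus with Haar measure, and let $a_1,a_2,\dots$ be the real trigonometric system, ordered by the length of the frequency. Let $b_i$ be the moments of a function $\bar x$ with values in a compact subinterval of $(0,\infty)$, so that $A=\{\bar x\}$. Suppose that the solutions $x_n$ exist, as they do when $\beta=\infty$ [15, Theorem 1].

Let $F$ be the product Fejér kernel of the largest order whose translates are spanned by $a_1,\dots,a_n$. This order is comparable to $n^{1/d}$. With $\xi=\phi'_+(\bar x)$, integrate the inequality
$$\phi(x_n(s))\ge\phi(\bar x(s-t))+\xi(s-t)\big(x_n(s)-\bar x(s-t)\big)$$
against $F(t)\,dt\,ds$. The constraints allow $x_n$ to be replaced by $\bar x$ in the integral of the right side. Hence
$$\operatorname{gap}_n\le C\int F(t)\,\|\bar x-\bar x(\cdot-t)\|_1\,dt .$$
If ϕ is $C^2$, the $L_1$ norm here can be replaced by the squared $L_2$ norm. Theorem 3 and Proposition 1 therefore give $x_n\to\bar x$ a.e., in every dimension, under either of the following conditions as $t\to0$, for some $\theta>0$:

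- ϕ is any strictly convex function, and $\|\bar x-\bar x(\cdot-t)\|_1=O(|t|^\theta)$;
- ϕ is also $C^2$, and $\|\bar x-\bar x(\cdot-t)\|_2=O\big((\log(1/|t|))^{-1-\theta}\big)$.

## References

[1] W. Bednorz, "The complete characterization of a.s. convergence of orthogonal series," *Ann. Probab.*, vol. 41, pp. 1055–1071, 2013.

[2] J. M. Borwein and A. S. Lewis, "Convergence of best entropy estimates," *SIAM J. Optim.*, vol. 1, pp. 191–205, 1991.

[3] ——, "Strong rotundity and optimization," *SIAM J. Optim.*, vol. 4, pp. 146–158, 1994.

[4] J. M. Borwein and L. Yao, "Legendre-type integrands and convex integral functions," *J. Convex Anal.*, vol. 21, pp. 261–288, 2014.

[5] I. Csiszár, "*I*-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, pp. 146–158, 1975.

[6] ——, "Generalized projections for non-negative functions," *Acta Math. Hungar.*, vol. 68, pp. 161–185, 1995.

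[7] I. Csiszár and F. Matúš, "Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities," *Kybernetika*, vol. 48, pp. 637–689, 2012.

[8] A. M. Garsia, E. Rodemich, and H. Rumsey, Jr., "A real variable lemma and the continuity of paths of some Gaussian processes," *Indiana Univ. Math. J.*, vol. 20, pp. 565–578, 1970.

[9] P. Harremoës, "An information theoretic proof of the Radon–Nikodym theorem," arXiv:2601.09308, 2026.

[10] I. S. Kac and M. G. Krein, "On the spectral functions of the string," *Amer. Math. Soc. Transl.*, ser. 2, vol. 103, pp. 19–102, 1974.

[11] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. Providence, RI: Amer. Math. Soc., 1989.

[12] D. Menchoff, "Sur les séries de fonctions orthogonales," *Fund. Math.*, vol. 4, pp. 82–105, 1923.

[13] A. Paszkiewicz, "A complete characterization of coefficients of a.e. convergent orthogonal series and majorizing measures," *Invent. Math.*, vol. 180, pp. 55–110, 2010.

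[14] H. Rademacher, "Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen," *Math. Ann.*, vol. 87, pp. 112–138, 1922.

[15] M. Teboulle and I. Vajda, "Convergence of best ϕ-entropy estimates," *IEEE Trans. Inform. Theory*, vol. 39, pp. 297–301, 1993.

[16] A. Visintin, "Strong convergence results related to strict convexity," *Commun. Partial Differential Equations*, vol. 9, pp. 439–466, 1984.

[17] "Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces," arXiv:2612.28766, 2026.
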